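# Which norms make untrusted advice cheap in convex function chasing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify normed spaces by the cost of safeguarding a learned policy in convex function chasing. An online algorithm must pay at most 1+ε times the cost of black-box *advice* and at most R times the cost of a *fallback* algorithm. In general R must be exponential in 1/ε, but the known hard instances need a dimension that grows with 1/ε. We show that the shape of the unit sphere decides the tradeoff. In any normed space, R can be polynomial in 1/ε if and only if the Bregman divergence of the norm is symmetric up to a constant factor on the sphere. In finite dimension, R must be exponential if and only if some planar section of the sphere has an edge with two corners. For ℓ₁ in dimension d ≥ 2, the optimal R is exp(2(1−1/d)/ε) up to polynomial factors. One algorithm, which accesses the norm only by evaluating it, attains all the upper bounds.

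## I. INTRODUCTION

Convex function chasing, also called smoothed online convex optimization, models sequential decisions in which changing the decision is costly [1]. Competitive ratios linear in the dimension are achievable [2], [3], and this order is unavoidable in every norm [4]. A learned policy may do much better on typical inputs, but it carries no guarantee. One therefore wants an algorithm that is *consistent*, paying little more than the learned advice, and *robust*, paying a bounded multiple of what a trusted algorithm pays [5].

Christianson, Handina and Wierman [6] posed the problem of achieving (1+ε)-consistency with the smallest possible robustness in a general normed space. Christianson, Shen and Wierman [7] obtained robustness 2^{O(1/ε)}, with a matching lower bound on instances whose size grows with 1/ε. This left two questions. Does a fixed dimension remove the exponential loss? Which spaces admit a polynomial one? We answer the first negatively and the second by an exact criterion.

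*The main idea* is to compare two quantities. Shifting weight from the advice to the fallback has a price. Weight already shifted earns a saving whenever the advice moves wastefully. The price and the saving are the same Bregman divergence with its arguments exchanged, so the shifted weight grows geometrically when that divergence is nearly symmetric.

### A. Key Contributions

- A necessary and sufficient condition for a polynomial tradeoff in any normed space (Theorem 2, C₁);
- A necessary and sufficient condition for an exponential tradeoff in any finite-dimensional space (C₂), met by every polyhedral norm already in the plane;
- The exact exponential rate for ℓ₁ in each dimension (C₃);
- Tight intermediate rates: exp(Θ(ε^{−1/2})) for the elastic-net norm, and exp(Θ(ε^{−γ})) for a suitable planar norm for each γ ∈ (0,1) (Sections IV and V).

### B. Related Work on Chasing with Advice

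*Switching methods* follow either the advice or the fallback in each round. They achieve the factor 9 against both [8], but deterministic switching cannot be robust with consistency below 3 [6]. Rutten et al. [9] prove an exponential tradeoff for nonconvex costs and a polynomial one for convex costs on the line.

*Interpolation methods* [6] lose O(ε⁻²) against the fallback. Their consistency is ε plus a constant of the norm that is at least √2. They reach 1+ε when the distance between advice and fallback is bounded.

*Gradual transfer* is used by the DART algorithm of [7], the closest earlier work. We take from it the reset test and the budgeted transfer of weight. Our rule charges the exact cost of a transfer in the norm, and it reinvests the savings on movement. Our lower bounds use a device of [7], [9]: the advice runs away geometrically, and a last request may call the algorithm back to it.

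*Near-symmetry of Bregman divergences* appears as the engulfing property in Monge–Ampère theory [10] and as the symmetry coefficient in first-order optimization [11].

## II. PROBLEM STATEMENT

### A. Convex Function Chasing

Let X ≠ {0} be a real normed space and x₀ ∈ X. In round t = 1,…,T, with T unknown, an algorithm sees a convex function f_t : X → [0,∞) and chooses x_t. Its cost up to round t is

$$M_t=\sum_{s\le t}\big(f_s(x_s)+\|x_s-x_{s-1}\|\big).$$

### B. Advice and Fallback

Before choosing x_t, the algorithm also sees an advice point a_t and a fallback point r_t, where a₀ = r₀ = x₀. Let A_t and F_t be the costs of these two sequences.

**Definition 1 (Optimal Tradeoff).** R_X(ε) is the infimum of all R for which some online algorithm guarantees M_T ≤ (1+ε)A_T and M_T ≤ R·F_T on every input.

This is the bicompetitive formulation of [6]. Write R\*_X(ε) for the same quantity with F_T replaced by the offline optimum. Throughout, 0 < ε ≤ 1/2.

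### C. Asymmetry and Sharp Edges

Let J(x) = {g ∈ X\* : ‖g‖ ≤ 1, g(x) = ‖x‖}. This nonempty set is the subdifferential of the norm at x. For unit vectors u, v and g_u ∈ J(u), the Bregman divergence of the norm is 1 − g_u(v).

**Definition 2 (Asymmetry).** For s > 0, let

$$K(s)=\sup\frac{1-g_u(v)}{1-g_v(u)+s},$$

where the supremum is over unit vectors u, v and g_u ∈ J(u), g_v ∈ J(v). Put K_X = sup_{s>0} K(s).

The function K is nonincreasing and convex. It satisfies 2/(2+s) ≤ K(s) ≤ 2/s, where the lower bound comes from v = −u. In particular it is continuous.

**Definition 3 (Sharp Edge).** X has a *sharp edge* if there are unit vectors u, v with ‖u+v‖ = 2, and functionals g_u ∈ J(u), g_v ∈ J(v) with g_u(v) < 1 and g_v(u) < 1.

In the plane spanned by u and v, the unit circle then contains the segment [u,v] and has a corner at each end of it.

## III. PROPOSED APPROACH

### A. Weight Selection Mechanism

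*1) Admissible steps.* The algorithm plays x_t = (1−η_t)a_t + η_t r_t with a weight η_t ∈ [0,1]. Set

$$z_t=a_t-r_t,\qquad c_t=\|z_t-z_{t-1}\|+f_t(a_t),\qquad C_t=\sum_{s\le t}c_s .$$

Then ‖z_t‖ ≤ C_t and |C_t − A_t| ≤ F_t. Let α = ε(1−ε) and δ = ε²/3.

A *step* from (z,η) to (z′,η′) with *charge* h ≥ 0 has length c = ‖z′−z‖ + h and *excess*

$$E=\|(1-\eta')z'-(1-\eta)z\|+(1-\eta')h+\eta'\|z'\|-\eta\|z\|-c .$$

It is *admissible* if η ≤ η′ ≤ 1 and E ≤ αc.

*2) Price and saving.* For a step, write w = z′−z, λ = 1−η and κ = η′−η. Its *waste* is ω = c − ‖z′‖ + ‖z‖, and ω ≥ h. For κ of either sign, expanding the definition gives

$$E=P(\kappa)-\eta\omega-\kappa h,\qquad P(\kappa):=\|\lambda w-\kappa z'\|+\kappa\|z'\|-\lambda\|w\|. \tag{1}$$

On κ ≥ 0 the price P is convex and satisfies 0 ≤ P(κ) ≤ 2κ‖z′‖, so it is nondecreasing. An increment κ ∈ [0,λ] is admissible whenever P(κ) is at most the budget

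$$Q:=\eta\omega+\alpha c .$$

The admissible values of η′ form a closed interval containing η.

> **Algorithm 1** (Reinvesting wrapper)
>
> **Require:** ε ∈ (0,1/2].
> **Initialize:** η₀ = 0.
> **For** t = 1, 2, …:
> 1. Observe f_t, a_t, r_t.
> 2. If F_t > δC_t, *reset*: η_t = 0.
> 3. Otherwise, take the largest η_t for which the step from (z_{t−1},η_{t−1}) to (z_t,η_t) with charge f_t(a_t) is admissible.
> 4. Play x_t = (1−η_t)a_t + η_t r_t.

### B. Theoretical Analysis

**Theorem 1.** In every normed space, Algorithm 1 satisfies M_T ≤ (1+ε)A_T and

$$M_T\le \frac{8e^4}{\varepsilon^{2}}\exp\left(\min\Big\{\frac2\varepsilon,\ 36\int_\varepsilon^1K(s)\frac{ds}s\Big\}\right)F_T .$$

*Proof.* We prove consistency, reduce robustness to the time the weight needs to reach 1, and then bound that time.

*Consistency.* Let Φ_t = M_t + η_t‖z_t‖ − A_t. A reset does not increase Φ, by the triangle inequality. In any other round we have

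- x_t = r_t + (1−η_t)z_t;
- f_t(x_t) ≤ (1−η_t)f_t(a_t) + f_t(r_t);
- A_t − A_{t−1} ≥ c_t − ‖r_t−r_{t−1}‖.

Together with admissibility, these give Φ_t − Φ_{t−1} ≤ αc_t + 2(F_t−F_{t−1}).

Let τ be the last round without a reset, or 0 if there is none. Then F_τ ≤ δC_τ. Hence Φ_T ≤ (α+2δ)C_τ and (1−δ)C_τ ≤ A_T. Since α + 2δ ≤ ε(1−δ), we obtain Φ_T ≤ εA_T.

*Reduction to runs.* A *run* is a sequence of rounds t₀+1,…,t₁ without resets such that η_{t₀} = 0 and η_{t₁} < 1. In a run C_{t₀} > 0, because from z = 0 the weight 1 is always admissible. The *depth* of the run is L = ln(C_{t₁}/C_{t₀}). Let Λ(ε) ≥ 0 be the supremum of all depths.

Let s ≤ T be the last time with η_s < 1. Let t₀ ≤ s be the last reset up to s, or 0. Then C_s ≤ e^Λ C_{t₀} ≤ e^Λ F_T/δ. After time s the algorithm follows the fallback. Using A_s ≤ C_s + F_s,

$$M_T\le(1+\varepsilon)A_s+\|z_s\|+F_T-F_s\le \tfrac52C_s+\tfrac32F_T\le 8\varepsilon^{-2}e^{\Lambda}F_T. \tag{2}$$

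*Subdivision.* Split a round of a run into *pieces* (w_j,h_j) of positive length, with Σw_j = w, Σ‖w_j‖ = ‖w‖ and Σh_j = h. Rounds of length zero are ignored. Starting from η_{t−1}, take any admissible step on each piece. The weights increase, so by the triangle inequality the combined step is admissible. The final weight is therefore at most η_t < 1.

We do this in every round of the run, each time starting from the algorithm's actual weight. The result is a nondecreasing sequence of weights in [0,1). The clock C advances by the length of each piece. On a given piece, C denotes its value at the end, so ‖z′‖ ≤ C.

Since the weight 1 cannot be reached, P(λ) > Q on every piece. Let κ\* < λ be the largest solution of P(κ) = Q. Every κ ∈ [0,κ\*] is admissible. Put y = λw − κ\*z′. Applying any g ∈ J(y) to λw = y + κ\*z′ gives

$$\alpha c\le Q\le\kappa^*\big(\|z'\|-g(z')\big)\le2\kappa^*\|z'\| . \tag{3}$$

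*Rate of transfer.* Let q = η(1−η) and μ = κ\*‖z′‖. We claim that

$$\mu\ge\rho(\eta)\,c,\qquad \rho(\eta):=\max\Big\{\frac\alpha2,\ \frac{q}{9K(\alpha/q)}\Big\}, \tag{4}$$

where the second term is 0 if q = 0.

The bound μ ≥ αc/2 follows from (3). If q ≤ α, the second term is at most (2q+α)/18 < α/2. So let s = α/q < 1, which gives K(s) ≥ 2/3. We may assume μ < qc/6, as otherwise (4) holds. Then ηh ≤ Q ≤ 2μ gives h < c/3, and consequently λc/2 ≤ ‖y‖ ≤ 2λc.

Take u = y/‖y‖ and v = z′/‖z′‖, with g_u ∈ J(u) and g_v ∈ J(v). By (3), Q ≤ μ(1−g_u(v)). Since g_v(w) ≥ ‖z′‖−‖z‖,

$$\|y\|\,(1-g_v(u))=Q+\lambda\big(\|w\|-g_v(w)\big)\le Q+\omega .$$

Definition 2 now yields

$$Q\|y\|\le\mu K(s)\big(Q+\omega+s\|y\|\big)\le\mu K(s)\Big(Q+\omega+\frac{2\alpha c}{\eta}\Big)\le\frac{3\mu K(s)Q}{\eta}.$$

Thus μ ≥ qc/(6K(s)), which proves (4).

*Depth of a run.* By (4), we may use the increment κ = ρ(η)c/C on each piece. Then Σκ/ρ(η) = Σc/C. As the pieces shrink, the right side tends to L. The left side is part of a Riemann sum for the positive continuous function 1/ρ. Hence Λ ≤ ∫₀¹ dη/ρ(η).

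This integral is at most 2/α ≤ 2/ε + 4. Moreover, ρ is symmetric about 1/2, and η/2 ≤ q ≤ η for η ≤ 1/2. So the integral is also at most

$$4+36\int_\alpha^{1/2}K(\alpha/\eta)\frac{d\eta}{\eta}=4+36\int_{2\alpha}^1K(s)\frac{ds}s .$$

Since 2α ≥ ε, inequality (2) finishes the proof. ∎

**Theorem 2.** The following claims hold as ε → 0.

**(C₁)** *(Polynomial tradeoff)* If K_X < ∞, then R_X(ε) = O(ε^{−36K_X−2}). If K_X = ∞, then ln R_X(ε)/ln(1/ε) → ∞.

**(C₂)** *(Exponential tradeoff)* If X has a sharp edge, then ln R_X(ε) = Θ(1/ε). If X is finite-dimensional and has none, then ln R_X(ε) = o(1/ε).

**(C₃)** *(Exact rate for ℓ₁)* For X = ℓ₁^d with d ≥ 2,

$$\ln R_X(\varepsilon)=\frac{2(1-1/d)}{\varepsilon}+O\big(\ln(1/\varepsilon)\big),$$

with an absolute implied constant.

Algorithm 1 attains all the upper bounds. The lower bounds also hold for randomized algorithms whose guarantees are in expectation.

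*Proof.* Proposition 1 turns a polygonal path into a lower bound. Propositions 2 and 3 supply paths, Proposition 4 treats spaces without a sharp edge, and Proposition 5 treats ℓ₁.

**Proposition 1.** Let z₀ ≠ 0, z₁,…,z_T be points of X. Let w_t = z_t − z_{t−1} and g_t ∈ J(w_t), and put

$$\pi_t^-=\|z_{t-1}\|-g_t(z_{t-1}),\qquad \pi_t=\|z_t\|-g_t(z_t).$$

Suppose π_t > 0 for t ≥ 1. Define m₀ = π₀ = 0 and

$$m_t=\frac{m_{t-1}\max\{\pi_{t-1},\pi_t^-\}+\varepsilon\|w_t\|}{\pi_t}. \tag{5}$$

Then R_X(ε) ≥ (1−m_T)‖z_T‖/‖z₀‖ − 1.

*Proof.* Start at x₀ = z₀. For t ≥ 1 let f_t = 2·dist(·,[0,z_t]), a_t = z_t and r_t = 0. Then F_T = ‖z₀‖.

Consider a (1+ε)-consistent algorithm. Let x̂_t = (1−η_t)z_t be a point of [0,z_t] nearest to x_t, at distance d_t. Here η₀ = d₀ = 0. The triangle inequality gives

$$\sum_{s\le t}\|\hat x_s-\hat x_{s-1}\|\le M_t-d_t .$$

After any round t, the input could end with the function ‖· − z_t‖ and the advice z_t. This costs the advice nothing, and it costs the algorithm at least η_t‖z_t‖ − d_t. Let E_s be the excess of the step from (z_{s−1},η_{s−1}) to (z_s,η_s) with charge 0. Consistency on the ended input implies

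$$B_t:=\sum_{s\le t}\big(\varepsilon\|w_s\|-E_s\big)\ge0 .$$

Applying g_t in (1) gives P(κ) ≥ κπ_t for either sign of κ. The waste of step t equals π_t⁻ − π_t. Hence E_t ≥ η_tπ_t − η_{t−1}π_t⁻, that is,

$$B_t+\eta_t\pi_t\le B_{t-1}+\eta_{t-1}\pi_t^-+\varepsilon\|w_t\| .$$

Since B_{t−1} and η_{t−1} are nonnegative, induction gives B_t + η_tπ_t ≤ m_tπ_t. Thus η_T ≤ m_T, and M_T ≥ ‖x̂_T − z₀‖ ≥ (1−m_T)‖z_T‖ − ‖z₀‖. For a randomized algorithm, replace B_t, η_t and M_t by their expectations. □

**Proposition 2.** If 4 < k < K_X, then liminf_{ε→0} ln R_X(ε)/ln(1/ε) ≥ log₈(k/4).

*Proof.* Choose u, v, g_u, g_v as in Definition 2 with b := 1−g_u(v) > 0 and 1−g_v(u) ≤ b/k. Let

$$S=k/2,\qquad y=v+u,\qquad y'=v+Su,\qquad b_0=\|y\|-(2-b).$$

Applying g_v to y shows b/2 ≤ b₀ ≤ b. We construct two moves that lead from y to a large multiple of y.

The first goes from y to y′ and uses the functional g_u. It has π⁻ = b₀ and

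$$b\ge\pi\ge g_v(y')-g_u(y')\ge b-Sb/k=b/2 .$$

For the second, consider the convex function G ↦ ‖Gy − y′‖. Its subgradients are the numbers g(y) with g ∈ J(Gy−y′). At G₀ = (1+S)/2, the vector G₀y − y′ is a positive multiple of v−u. Every g ∈ J(v−u) satisfies

$$g(y)=2g(v)-\|v-u\|\le2-b,$$

because ‖v−u‖ ≥ g_u(u−v) = b. As G → ∞, the slope tends to ‖y‖ > 2−b. So there are G ≥ G₀ and g ∈ J(Gy−y′) with g(y) = 2−b.

The second move goes from y′ to Gy and uses this g. The nonnegative numbers 1−g(v) and 1−g(u) sum to b. Hence this move has π⁻ ≤ Sb and π = Gb₀ ≥ Sb/4.

Repeat the two moves, scaled by G, G², and so on. The factor multiplying m_{t−1} in (5) is at most 2 on first moves and at most 4 on second moves. The ratios ‖w_t‖/π_t are unchanged by scaling. Therefore m_{2n} ≤ H·8ⁿε, with H independent of n and ε.

Take n = ⌊log₈(1/(2Hε))⌋. Proposition 1 gives R_X(ε) ≥ Gⁿ/2 − 1, and G ≥ k/4. □

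**Proposition 3.** Let u, v be unit vectors, and let g_u ∈ J(u), g_v ∈ J(v) satisfy g_u(v) = g_v(u) = 1−b with b ≥ 6ε. Suppose a functional g₀ of norm at most 1 has g₀(u), g₀(v) ≥ 1−ε. Then

$$R_X(\varepsilon)\ge2^{\lfloor b/(12\varepsilon)\rfloor-2}-1 .$$

*Proof.* Let u_t alternate between u and v, and put z_t = 2^t(2u_t + u_{t−1}). Then w_t = (3/2)2^t u_t, and we take g_t = g_{u_t}. We have 3(1−ε)2^t ≤ ‖z_t‖ ≤ 3·2^t. It follows that

$$2^t(b-3\varepsilon)\le\pi_t\le2^tb,\qquad \pi_t^-\le2^tb .$$

As long as m_{t−1} ≤ 1/2, recursion (5) gives

$$m_t\le\frac{b\,m_{t-1}+3\varepsilon/2}{b-3\varepsilon}\le m_{t-1}+\frac{6\varepsilon}b .$$

So m_T ≤ 1/2 for T = ⌊b/(12ε)⌋, and Proposition 1 applies. □

**Proposition 4.** If X has dimension d < ∞ and no sharp edge, then Λ(ε) = o(1/ε).

*Proof.* Suppose that for some β > 0 there are runs of depth at least β/ε along a sequence ε → 0. Fix N > 1 and put I = (4/β) ln N. Implied constants below may depend on β and N.

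*A slow window.* Consider the middle third of a run, measured by ln C. It contains ⌊β/(3ε ln N)⌋ disjoint windows in which C grows by the factor N. Subdivide the run finely, cutting at the ends of these windows, and use the increments κ\*.

By (3), κ\* ≥ αc/(2C). So for small ε, both η and λ are at least β/12 in the middle third. The increments sum to at most 1, so for small ε some window has Σκ\*_j ≤ αI. Rescale so that C runs from 1 to N in this window.

By (3), ηω ≤ 2κ\*N on each piece. Hence Σh_j ≤ Σω_j = O(ε). Write the vector y of piece j as ‖y_j‖u_j with u_j a unit vector, and choose g_j ∈ J(u_j). Then

$$\sum_j\|w_j-c_ju_j\|\le\sum_j\big(h_j+2\kappa_j^*N/\lambda_j\big)=O(\varepsilon). \tag{6}$$

*A limiting measure.* Let ν put mass c_j on the pair (u_j,g_j). It is a measure of mass N−1 on the compact set {(u,g) : ‖u‖ = 1, g ∈ J(u)}. Define

$$W(g)=2+\int\big(1-g(u')\big)\,d\nu(u',g').$$

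For ‖g‖ ≤ 1, the function ‖·‖ − g(·) is nonnegative, subadditive and 2-Lipschitz. By (6), it is at most W(g) + O(ε) at every point z of the window. Now (3) gives

$$\int\frac{d\nu}{W(g)+O(\varepsilon)}\le I .$$

Let g₀ belong to J(z) for the last point z of the window. Then Σ(‖w_j‖ − g₀(w_j)) ≤ Σω_j, so ∫(1−g₀(u))dν = O(ε).

Pass to a subsequence along which g₀ converges and ν converges weakly. The functions W ≥ 2 then converge uniformly. In the limit,

$$g_0(u)=1\ \text{ on the support of }\nu,\qquad \int\frac{d\nu}{W(g)}\le I .$$

*A chain of faces.* For (u,g) in the support, let

$$\mathcal F_g=\{x:\|x\|\le1,\ g_0(x)=g(x)=1\}.$$

This convex set contains u. Any two such sets are nested, since points of 𝓕_g∖𝓕_{g′} and 𝓕_{g′}∖𝓕_g would form a sharp edge. A proper inclusion lowers the dimension. So there are at most d distinct sets.

Order these sets from largest to smallest, and let ν_i be the mass of the pairs that produce the i-th set. For such a pair, g equals 1 on the i-th set and all later ones. Hence W(g) ≤ 2(1+ν₁+…+ν_{i−1}), which gives

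$$\nu_i\le2I\,(1+\nu_1+\dots+\nu_{i-1}).$$

Thus N = 1 + Σν_i ≤ (1 + (8/β) ln N)^d. This is false for large N. □

**Proposition 5.** Claim (C₃) holds.

*Proof.* Put θ = 1−1/d, so θ ≥ 1/2.

*Lower bound.* Fix ζ > 1. Let z₀ have coordinates 1, ζ⁻¹,…, ζ^{1−d}. Move t raises the smallest coordinate from ζ^{t−d} to ζ^t. Let g_t be +1 on that coordinate and −1 on the others. Then

$$\pi_t^-=\pi_t=2(\zeta^{t-1}+\dots+\zeta^{t-d+1}),$$

which increases with t. So (5) gives m_T ≤ εT(ζ^d−1)/(2(d−1)).

Let ζ ↓ 1 with T ln ζ → 2θ(1−ε)/ε. Then limsup m_T ≤ 1−ε, and Proposition 1 yields R_X(ε) ≥ ε·e^{2θ/ε−2} − 1.

*Upper bound.* Take a run of depth L > 5. Cut each round into stretches that either carry only charge, or change one coordinate monotonically without crossing zero. Subdivide these finely and use the increments κ\*. Since κ\* ≥ αc/(2C), we have λ ≥ 2α during the first L′ = L−5 units of ln C. We restrict attention to this part.

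Call a piece *outward* if it increases some |z_i|. On such a piece set σ = |z′_i|/C and χ = 0. On other pieces set σ = 0 and χ = 1. Integrals below are with respect to ln C, in the limit of fine subdivision.

When χ = 1 we have ω ≥ c, so κ\* ≥ (η+α)c/(2C) by (3). Following the growth of ln(η+α) gives

$$\int\chi\le2\ln(1+1/\alpha). \tag{7}$$

Next, on every piece,

$$\kappa^*\ge\kappa_0:=\frac{\alpha c}{2C}\cdot\frac{2\theta-1+\sigma}{\theta^2}.$$

For χ = 1 this holds because 2θ−1 ≤ θ². On an outward piece, κ₀|z′_i| ≤ 2αc ≤ λc, and therefore

$$P(\kappa_0)=2\kappa_0\big(\|z'\|-|z_i'|\big)\le\alpha c\,\frac{(1-\sigma)(2\theta-(1-\sigma))}{\theta^2}\le\alpha c .$$

The increments sum to at most 1, so

$$(2\theta-1)L'+\int\sigma\le2\theta^2/\alpha. \tag{8}$$

Finally, let V = |z|₂²/C² and U = 1 − |z|₁/C. Both lie in [0,1]. Their derivatives with respect to ln C satisfy V′ ≤ 2σ − 2V and U′ ≤ 2χ − U. By Cauchy–Schwarz, V ≥ (1−U)²/d ≥ 1/d − U. Integrating,

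$$\int\sigma\ge\int V-\frac12\ge\frac{L'}d-\frac32-2\int\chi .$$

Since 2θ − 1 + 1/d = θ, inequalities (7) and (8) give L ≤ 2θ/ε + O(ln(1/ε)). Now apply (2). □

*Conclusion of the proof of Theorem 2.* Claim (C₁) follows from Theorem 1 and Proposition 2.

For (C₂), suppose u, v form a sharp edge, and take g₀ ∈ J(u+v). Then g₀(u) = g₀(v) = 1. Replacing g_u or g_v by a convex combination with g₀, we arrange g_u(v) = g_v(u) = 1−b for a fixed b > 0. Proposition 3 and Theorem 1 give ln R_X(ε) = Θ(1/ε). The other half of (C₂) follows from Proposition 4 and (2).

Claim (C₃) is Proposition 5. ∎

**Corollary 1.** In dimension d < ∞, we have R_X ≤ R\*_X ≤ (d+1)R_X, so the same classification holds for robustness against the offline optimum. Moreover, X has a polynomial tradeoff if and only if its dual does.

*Proof.* The first inequality holds because the optimum is at most F_T. For the second, use as fallback the algorithm of Sellke [2], which is (d+1)-competitive for convex function chasing in every d-dimensional normed space. Exchanging vectors and functionals in Definition 2 shows K_X = K_{X\*}. ∎

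## IV. NORMS

### A. Polyhedral, Nuclear and Spectral Norms

Every planar section of a polyhedral unit ball is a polygon, so every polyhedral norm in dimension at least 2 has a sharp edge. The same holds for any norm with one polygonal section. This includes the nuclear and spectral norms on matrices of size at least 2×2, and the group-lasso norm with at least two groups.

### B. Lebesgue and Schatten Norms

Let 1 < p < ∞, and define

$$D(s,t)=\frac{|s|^p-|t|^p}{p}-|t|^{p-1}\operatorname{sgn}(t)\,(s-t).$$

The ratio D(s,t)/D(t,s) is homogeneous of degree zero and continuous off the diagonal. It tends to 1 at nonzero points of the diagonal. It is therefore bounded by a constant k_p. For unit u, v ∈ L_p we have 1−g_u(v) = ∫D(v,u), so K_X ≤ k_p.

Now let u, v be symmetric matrices of unit Schatten p-norm, with eigenpairs (t_j,ψ_j) and (s_i,φ_i) respectively. The expansion used in Klein's inequality gives

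$$1-g_u(v)=\sum_{i,j}\langle\varphi_i,\psi_j\rangle^2D(s_i,t_j).$$

So again K_X ≤ k_p, whatever the size of the matrices. Rectangular matrices embed isometrically, up to scaling, by symmetric dilation, and K_X cannot increase on passing to a subspace.

### C. The Elastic-Net Norm

Let ‖x‖ = |x|₁ + |x|₂ on ℝ^d, with d ≥ 3 fixed. For unit u, v we have 1−g_u(v) ≤ ‖u−v‖. Keeping only the Euclidean part of the other divergence gives

$$1-g_v(u)\ge\frac{|u|_2}2\left|\frac u{|u|_2}-\frac v{|v|_2}\right|_2^2\ge c_d\|u-v\|^2$$

for some c_d > 0, since radial projection between the two unit spheres is bi-Lipschitz. Hence K(s) = O(s^{−1/2}).

For the lower bound, let r = 2√ε ≤ 1 and use the first three coordinates. Let u and v be the normalizations of (1,r,0) and (1,0,r). Take

$$g_u=(1,1,-1)+\frac{(1,r,0)}{\sqrt{1+r^2}},\qquad g_0=(2,1,1),$$

and define g_v symmetrically. Then b ≥ r/2 = √ε and g₀(u) = g₀(v) ≥ 1 − r²/4 = 1−ε. Proposition 3 and Theorem 1 give ln R_X(ε) = Θ(ε^{−1/2}).

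### D. Stadium Norms

For 1 < p < ∞, let the unit ball in ℝ² be the ℓ_p ball plus the segment [−e₂,e₂]. A unit vector has the form u = u′ + ξ_u e₂, where |u′|_p = 1, |ξ_u| ≤ 1 and ξ_u u′₂ = |u′₂|. Let j(u′) be the norming functional of u′ in ℓ_p. Then g_u = j(u′)/(1+|u′₂|^{p−1}), and

$$1-g_u(v)=\frac{\big(1-j(u')(v')\big)+|u_2'|^{p-1}\big(1-\xi_v\operatorname{sgn}u_2'\big)}{1+|u_2'|^{p-1}}. \tag{9}$$

Put Δ = 1 − j(v′)(u′), so that 1−g_v(u) ≥ Δ/2. The first term in the numerator of (9) is at most k_pΔ. The second vanishes unless u′₂v′₂ ≤ 0, in which case Δ ≥ D(u′₂,v′₂) ≥ |u′₂|^p/p. Thus

$$1-g_u(v)\le k_p\Delta+2(p\Delta)^{1-1/p},$$

and K(s) = O(s^{−1/p}) for s ≤ 1.

Conversely, let r = (1−(1−ε)^p)^{1/p}, so r ≥ ε^{1/p}. Take u, v = (1−ε, ±(1+r)) and g₀ = (1,0). By (9), b ≥ r^{p−1} ≥ ε^{1−1/p}. Proposition 3 and Theorem 1 give ln R_X(ε) = Θ(ε^{−1/p}).

## V. RESULTING TRADEOFFS

| Space | ln R_X(ε) |
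|---|---|
| ℓ₁^d, d ≥ 2 | 2(1−1/d)/ε + O(ln(1/ε)) |
| Polyhedral (d ≥ 2), nuclear, spectral, group lasso | Θ(1/ε) |
| Elastic net, fixed d ≥ 3 | Θ(ε^{−1/2}) |
| Planar stadium with exponent p | Θ(ε^{−1/p}) |
| L_p and Schatten p, 1 < p < ∞, any dimension | O_p(ln(1/ε)) |

Every finite-dimensional norm falls into exactly one of three classes. Its tradeoff is *polynomial* if K_X is finite, *exponential* if it has a sharp edge, and *strictly intermediate* otherwise. All three classes occur in the plane.

Some finer questions remain open. In the polynomial class, we locate the optimal exponent only between log₈(K_X/4) and 36K_X+2. In the intermediate class, we prove that the integral in Theorem 1 has the right order for the norms above, but not for every norm. The second half of (C₂) is proved only in finite dimension.

## REFERENCES

[1] J. Friedman and N. Linial, "On convex body chasing," *Discrete & Computational Geometry*, 1993.

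[2] M. Sellke, "Chasing convex bodies optimally," *SODA*, 2020.

[3] C. J. Argue, A. Gupta, Z. Tang, and G. Guruganesh, "Chasing convex bodies with linear competitive ratio," *Journal of the ACM*, 2021.

[4] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670, 2026.

[5] T. Lykouris and S. Vassilvitskii, "Competitive caching with machine learned advice," *ICML*, 2018.

[6] N. Christianson, T. Handina, and A. Wierman, "Chasing convex bodies and functions with black-box advice," *COLT*, 2022.

[7] N. Christianson, J. Shen, and A. Wierman, "Optimal robustness-consistency tradeoffs for learning-augmented metrical task systems," *AISTATS*, 2023.

[8] A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon, "Online metric algorithms with untrusted predictions," *ICML*, 2020.

[9] D. Rutten, N. Christianson, D. Mukherjee, and A. Wierman, "Smoothed online optimization with unreliable predictions," arXiv:2202.03519, 2022.

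[10] L. Forzani and D. Maldonado, "Properties of the solutions to the Monge–Ampère equation," *Nonlinear Analysis*, 2004.

[11] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Mathematics of Operations Research*, 2017.
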